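# The cost of motif scaffolding with an unconditional diffusion model is set by the number of motif segments

Claude

*Autonomous unpublished manuscript*

## Abstract

An unconditional diffusion model of protein backbones can scaffold a functional motif if one can sample its conditional distributions. Particle methods do so only in a large-compute limit, and for general data the task is intractable even with an exact model. We show that backbones are an exception, because their bond lengths are fixed. Given an exact denoiser, `ShiftDiff` scaffolds any contiguous motif from a single trajectory, with no sampling error, at a polynomial cost that does not depend on the motif's size, its probability, or the precision required. Particle filtering can need exponentially many particles on the same task. For a motif with $k$ segments in a chain of $N$ residues, `SumDiff` takes time $N^{3(k-1)+O(1)}$, up to factors in the tolerances and the motif's log-probability. Under the strong exponential time hypothesis, no algorithm has an exponent below $3(k-1)$. The algorithms assume nothing about the backbone distribution except its bond lengths.

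## 1 Introduction

Motif scaffolding asks for a protein that holds a given functional fragment in place. Trippe et al. (2023) proposed to train one unconditional diffusion probabilistic model (DPM) on backbones and to condition it on each motif at sampling time. They proved that their particle filter, `SMCDiff`, is correct for an exact model as the number of particles tends to infinity. In their experiments it scaffolded two contiguous helices and failed on two harder motifs, one of them dis-contiguous. Their theorem leaves open how much computation conditioning needs, and what makes a motif hard.

The general theory is discouraging. Conditioning is intractable for accurate learned scores (Gupta et al., 2024) and for exact scores (Bruna & Han, 2024). A motif of $m$ residues gives a concave quadratic log-likelihood of rank $3(m-1)$, and such likelihoods are the hard case in those results.

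We answer both questions for an exact model, using a fact that general samplers ignore: consecutive C-α atoms lie a fixed distance apart. If the shape of a segment is measured through its bond vectors, the quadratic part of the log-likelihood is constant on the data. The remaining linear part only shifts the denoiser's input. All the difficulty therefore lies in the $3(k-1)$ coordinates that place the $k$ segments relative to one another.

Our contributions are the following.

1. For $k=1$ we give an exact sampler of polynomial expected cost (Theorem 3.2). In contrast, `SMCDiff` can need $2^{\Omega(m)}$ particles (Proposition 3.1).
2. For every $k$ we give an algorithm that covers even very improbable motifs and has exponent $3(k-1)+O(1)$ (Theorem 4.1). We prove a conditional lower bound with exponent $3(k-1)$ (Theorem 4.2).
3. We extend the contiguous case to unknown placement and length (Corollary 3.3). We also extend it to learned denoisers, through a data augmentation that leaves the optimal denoiser unchanged (Proposition 3.4).

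### 1.1 Related work

**Motif-scaffolding.** Twisted particle filters (L. Wu et al., 2023) and other sequential Monte Carlo schemes (Young & Akyildiz, 2024) improve on `SMCDiff` empirically, but are still exact only in the limit. Watson et al. (2023) and Yim et al. (2024) train networks that take the motif as an extra input. We know of no earlier polynomial-time guarantee for scaffolding with an unconditional model of an arbitrary backbone distribution.

**Conditional sampling in diffusion models.** The replacement method (Song et al., 2021) is approximate. Strasman et al. (2026) analyze particle-guided samplers. Polynomial-time guarantees are known under log-concavity (Xun et al., 2025) and in favorable signal-to-noise regimes (Bruna & Han, 2024).

The closest work is that of Moitra et al. (2026a,b), whose exact-score model we share. They observed that a linear tilt is a shift of the score's input, and they treated low-rank *convex* rewards by positive mixtures of linear tilts. For concave quadratics they proved hardness at rank one, using exponentially large weights. Our likelihood is concave and has unbounded rank. We use their shift identity as a primitive.

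**Constant norms.** For language models, Y. Wu et al. (2026) place token embeddings on spheres so that the denoiser does not depend on per-token noise levels. We use the same cancellation, applied to differences of coordinates. It then holds for the ordinary Cartesian representation of a backbone, in which neither the residues nor the chain have constant norm.

**Techniques.** Our exact reverse step combines the Poisson acceptance test of Beskos et al. (2006) with the gradient-only rejection sampling of Chen et al. (2026). Our lower bound starts from Abboud et al. (2019) and splits numbers into digits, as Jansen & Rohwedder (2019) do for integer programs. Its new step is an embedding into self-avoiding chains whose denoiser has a closed form.

## 2 Preliminaries

### 2.1 The motif-scaffolding problem

A *backbone* is $x=(x_1,\dots,x_N)\in\mathbb R^d$, $d=3N$, with $\sum_n x_n=0$ and $|x_{n+1}-x_n|=1$. The unit is the C-α spacing, about 3.8 Å. Every backbone has $|x|\le B:=N^{3/2}$. The data distribution $q$ is any probability measure on backbones.

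The motif $\mathcal M$ consists of $k$ disjoint index intervals, or *segments*, with first residues $j_1,\dots,j_k$. Define two linear maps:

- $Dx$ lists the bond vectors $x_{n+1}-x_n$ inside the segments.
- $Hx=(x_{j_a}-x_{j_1})_{a=2}^k\in\mathbb R^r$, with $r=3(k-1)$, lists the offsets between segments.

The pair $(Dx,Hx)$ determines $x_{\mathcal M}$ up to translation. Given target values $(u,w)$ and tolerances $\tau,\varepsilon\in(0,1]$, we want to sample

$$
\pi(dx)\propto \exp\Big(-\frac{|Dx-u|^2}{2\tau^2}\Big)\,G(x)\,q(dx),\qquad G(x)=\exp\Big(-\frac{|Hx-w|^2}{2\varepsilon^2}\Big). \tag{1}
$$

For $k=1$ we have $G=1$. If $q$ is rotation invariant, fixing the orientation of the motif loses nothing. A DPM stops at a small noise level $\sigma\in(0,1]$, so our guarantees concern $\pi^\sigma:=\pi*\mathcal N(0,\sigma^2I)$.

### 2.2 Diffusion probabilistic models

We index noise levels by the signal-to-noise ratio $t$ (El Alaoui & Montanari, 2022). Let $Z_t=tx+W_t$, where $x\sim q$ and $W$ is a Brownian motion. The *denoiser* is

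$$
\mu_t(z)=\mathbb E[x\mid Z_t=z]=\nabla\psi_t(z),\qquad \psi_t(z)=\log\int e^{z\cdot x-t|x|^2/2}\,q(dx).
$$

We write $\mu^p_t$ and $\psi^p_t$ when another law $p$ replaces $q$. The usual noised sample $y=\sqrt{\bar\alpha}\,x+\sqrt{1-\bar\alpha}\,g$ corresponds to $t=\bar\alpha/(1-\bar\alpha)$ and $z=\sqrt{\bar\alpha}\,y/(1-\bar\alpha)$. Throughout, $g$ is a standard Gaussian vector and $C$ is an absolute constant.

An *exact model* evaluates $\mu_t(z)$ at every $t>0$ and $z$. Trippe et al. (2023, Proposition 4.1) likewise assume exactness at every input. We assume an exact model except in Section 3.3.

Given estimates $m_j$ of the denoiser on a grid with steps $h_j=t_{j+1}-t_j$, the standard sampler is

$$
z_0\sim\mathcal N(0,t_0I),\qquad z_{j+1}=z_j+h_jm_j(z_j)+\sqrt{h_j}\,g_j . \tag{2}
$$

The following bound is essentially that of Benton et al. (2024). Appendix D gives a proof.

**Lemma 2.1.** *Let $p$ be a law on backbones, $\delta\le 1/2$, and $\ell=\log(B^2/(\delta\sigma)^2)$. There is a grid from $t_0=\delta^2/B^2$ to $t_T=\sigma^{-2}$, independent of $p$ and with $T=O(d\ell^2/\delta^2)$, such that*

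$$
\mathrm{KL}\big[p^\sigma\,\|\,\mathrm{Law}(\sigma^2z_T)\big]\le\delta^2+\tfrac12\sum_j h_j\,\mathbb E_p\big|m_j(Z_{t_j})-\mu^p_{t_j}(Z_{t_j})\big|^2 .
$$

*If the sum is at most $2\delta^2$, the total variation (TV) error is at most $\delta$.*

## 3 `ShiftDiff`: Exact scaffolding of contiguous motifs from one trajectory

In this section $k=1$. Section 3.1 shows what particle filtering can cost, Section 3.2 removes that cost, and Section 3.3 treats learned models. Proofs are in Appendix B.

### 3.1 The challenge of large motifs and the cost of particle filtering

`SMCDiff` reveals a noised motif gradually and selects the particles that predict it well. A long scaffold can commit to a fold while the noised motif is still uninformative. Selection then cannot recover a fold that no particle chose.

**Proposition 3.1.** *Fix $\sigma$. For every $m$ there is a law $q$ on backbones of length $O(m^3/\sigma^2)$, and a segment of $2m+1$ residues, with the following property. Run `SMCDiff` with the exact denoiser and the transitions (2), on any sufficiently fine grid, with at most $2^m/4$ particles. Then its TV error, averaged over motifs drawn from $q$, is at least $1/2$.*

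### 3.2 A contiguous motif is a linear tilt

On every backbone, $|Dx|^2$ equals the number of motif bonds. Hence

$$
\exp\Big(-\frac{|Dx-u|^2}{2\tau^2}\Big)=\text{const}\cdot e^{\theta\cdot x},\qquad\theta=\frac{D^\top u}{\tau^2}.
$$

Mechanically, $\theta$ pulls the two ends of each motif bond apart along its target direction. Write $q_\theta(dx)\propto e^{\theta\cdot x}q(dx)$. The definition of the denoiser gives

$$
\mu_t^{q_\theta}(z)=\mu_t(z+\theta). \tag{3}
$$

For $k=1$ we have $\pi=q_\theta$, so one unconditional call evaluates the conditional denoiser. In the usual coordinates, one adds $(1-\bar\alpha)\theta/\sqrt{\bar\alpha}$ to the input before predicting the clean structure. Algorithm 1 combines (3) with a reverse step that has no discretization error.

**Algorithm 1** (`ShiftDiff`)

1. Set $\theta=D^\top u/\tau^2$, $z=0$, $h=\sigma^{-2}/\lceil 4dB^2/\sigma^2\rceil$ and $v=h/(1-hB^2)$.
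2. For $t=h,2h,\dots,\sigma^{-2}$:
   - Set $a=\mu_t(z+\theta)$.
   - Draw $\Delta\sim\mathcal N(va,vI)$ and a unit-rate Poisson process on $[0,1]\times[0,B^2|\Delta|^2]$.
   - If some point $(s,y)$ has $y<sB^2|\Delta|^2-\Delta\cdot\big(\mu_t(z+\theta+s\Delta)-a\big)$, repeat the previous line.
   - Otherwise set $z\leftarrow z+\Delta$.
3. Return $\sigma^2z$.

**Theorem 3.2.** *Let $q$ be any law on backbones. Take any segment, any $u$ and any $\tau>0$.*

*(a) The output of Algorithm 1 has law exactly $\pi^\sigma$. The expected number of denoiser calls is at most $2\lceil 12N^4/\sigma^2\rceil$.*

*(b) The sampler (2) with $m_j(z)=\mu_{t_j}(z+\theta)$ has TV error at most $\delta$ after $O\big(N\delta^{-2}\log^2(N/\delta\sigma)\big)$ calls.*

*(c) For almost every $u$ under the law of $Dx$, we have $\pi^\sigma\to q(\cdot\mid Dx=u)^\sigma$ in TV as $\tau\to0$.*

Theorem 3.2 removes the large-compute limit. The bound in (b) is the same as for an unconditional sample. Neither call count depends on $\tau$, so approaching the hard constraint in (c) takes no extra calls.

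Trippe et al. (2023, Appendix B) also ask for an efficient way to sample the scaffold length and the motif placement. The same identity provides one.

**Corollary 3.3.** *Suppose an exact model is available for each length up to $N$, and $u$ consists of unit vectors. For any prior on length and placement, their posterior under the likelihood in (1) can be computed to TV error $O(\delta)$ with $O(N^3/(\tau^2\delta))$ calls.*

### 3.3 Learned denoisers

Ordinary training does not make a network accurate at the shifted inputs. We can train on those inputs without changing the architecture or the function being learned.

Draw $x\sim q$ and a uniformly random segment. Put $u=Dx+\tau g'$, and define

$$
\tilde z_j=t_jx+\sqrt{t_j}\,g+D^\top u/\tau^2,\qquad \mathcal L(m)=\sum_jh_j\,\mathbb E|m_j(\tilde z_j)-x|^2,
$$

on the grid of Lemma 2.1. The network receives no mask and no separate motif input.

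**Proposition 3.4.** *The unconditional denoiser $\mu$ minimizes $\mathcal L$. Suppose $\mathcal L(m)-\mathcal L(\mu)\le2\delta^2/N^2$. Then for every segment, the sampler (2) with drift $m_j(z+\theta)$ has TV error at most $\delta$ on average over $u$.*

## 4 `SumDiff`: Dis-contiguous motifs and the price of each segment

For $k\ge2$, the shift still imposes the shape and orientation of every segment, and $\pi\propto G\,q_\theta$. Section 4.1 handles the factor $G$, and Section 4.2 shows that the resulting exponent is optimal up to an additive constant. Proofs are in Appendix C.

### 4.1 Placing the segments is a signed sum of shifts

Let $R\ge\varepsilon$ bound $\|Hx-w\|_\infty$ on the support of $q$, and put $\rho=R/\varepsilon$. For any offsets that a chain can reach, $R=2N$ is valid. Let $\Lambda\ge1$ satisfy

$$
\int G\,dq_\theta\ge e^{-\Lambda}.
$$

The choice $\Lambda=r\rho^2/2$ is always valid.

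Rejection sampling from $q_\theta$ can need $e^\Lambda$ trials, which is prohibitive for a motif unlike those in the data. `SumDiff` instead approximates $G$ by a signed sum of exponentials of linear functions. Each term is one more shift, and its weight is a one-dimensional integral of the denoiser. The sum estimates $\mu^\pi_t$, and `SumDiff` runs (2) with this estimate.

**Theorem 4.1.** *Let $q$ be any law on backbones, and take any motif with $k\ge 2$ segments. Put $L=\Lambda+\log(N\rho/\delta\sigma)$. Given $R$ and $\Lambda$, `SumDiff` samples $\pi^\sigma$ to TV error $\delta$ using*

$$
\big(C\rho\sqrt L+CL\big)^{3(k-1)}\cdot\mathrm{poly}\big(N,\rho,L,1/\delta,\log(1/\tau)\big)
$$

*denoiser calls and bit operations. The polynomial does not depend on $k$, and it also bounds the number of bits needed from each call.*

The number of motif residues does not enter the exponent, and the probability of the motif enters only through its logarithm. For fixed $k$ and $\delta$, and $\log(1/\tau)\le\mathrm{poly}(N)$, the cost is $N^{3(k-1)+O(1)}(\Lambda/\varepsilon\sigma)^{O(k)}$.

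### 4.2 Each further segment costs a factor of $N^3$

The strong exponential time hypothesis (SETH), in its randomized form, says that for every $\eta>0$ there is a clause width at which satisfiability on $n$ variables has no randomized $O(2^{(1-\eta)n})$-time algorithm.

**Theorem 4.2.** *Assume SETH. For every $k\ge2$, $\eta>0$ and $c>0$, no algorithm with access to an exact model samples $\pi^\sigma$ to TV error $1/4$, for all $k$-segment instances, in time*

$$
O\big(N^{3(k-1)-\eta}\,(\Lambda/\varepsilon\sigma)^c\big).
$$

*This holds even if every segment is a single residue, all backbones are self-avoiding lattice chains, and the algorithm is given a closed formula for the denoiser.*

Because the formula is given, the bound also covers methods that inspect or fine-tune the model, provided that their time is counted. Appendix C extends it to rotation- and reflection-invariant $q$, with an additive constant lost in the exponent.

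## 5 Discussion

With an exact model, the complexity of motif scaffolding is governed by the number of segments. One segment of any size costs as much as an unconditional sample. In the worst case, each further segment costs a factor of $N^3$.

**General molecules.** The algorithms use only that the data are bounded and that $|Dx|^2$ is constant. They therefore apply to all-atom models and to linker design with fixed bond lengths. There, $k$ is the number of connected components of the motif in the bond graph.

**Modeling limitations.** We report no experiments. An ordinarily trained network may be inaccurate at shifted inputs, and Proposition 3.4 requires further training. Theorem 4.1 needs many correct digits from the denoiser, so it describes the complexity of the exact problem and is not a practical method for learned models. Theorem 4.2 is a worst-case statement. Natural proteins may have structure that makes many-segment motifs easier.

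# Appendix

## A Problem assumptions

**Bond lengths.** Real bond lengths fluctuate slightly. If $|Dx|^2$ ranges over an interval of length $\omega$, Algorithm 1 still samples $q_\theta^\sigma$ exactly, with $B$ enlarged as needed. The density $dq_\theta/d\pi$ then lies between $e^{-\omega/2\tau^2}$ and $e^{\omega/2\tau^2}$.

No smallness is needed if the lengths $\ell_n$ are bounded, independent of one another, and independent of the bond directions $b_n$. Tilting then multiplies the law of the directions by $\prod_n\mathbb E\,e^{\ell_nu_n\cdot b_n/\tau^2}$. For unit vectors $u_n$, this is exactly the likelihood of independent, rotationally symmetric noisy observations of the motif's bond directions.

**Computation.** Theorem 3.2(a) uses real arithmetic. Theorems 4.1 and 4.2 count bit operations, and the denoiser is returned to any requested precision.

## B `ShiftDiff` details and supplementary proofs

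**Notation.** We write $\nu(f)=\int f\,d\nu$. Both lower bounds use priors of the form $x(s)=\bar x+\sum_is_iv_i$, with $s$ uniform on a cube $\{\pm1\}^n$ and the $v_i$ pairwise orthogonal. For these, $z\cdot x-t|x|^2/2$ equals $\sum_is_i\,(z-t\bar x)\cdot v_i$ plus a term free of $s$. Hence

$$
\mu_t(z)=\bar x+\sum_i\tanh\big((z-t\bar x)\cdot v_i\big)\,v_i. \tag{4}
$$

### B.1 The cost of particle filtering

**Proof of Proposition 3.1.**

*The prior.* A kink of sign $\varsigma$ is the pair of bonds $(\varsigma,1,1)/\sqrt3$, $(-\varsigma,1,1)/\sqrt3$. Let $M$ be an odd integer near $C_1m^2/\sigma^2$, with $C_1$ a large constant. The chain consists of rounds $l=0,\dots,M$, and round $l$ has $m$ kinks with signs $(-1)^ls_1,\dots,(-1)^ls_m$. Round $0$ is the motif.

The vectors $v_i$ have disjoint supports, have zero mean over residues, and satisfy $|v_i|^2=V:=(M+1)/3$. After centering $\bar x$, each $x(s)$ is a backbone and (4) applies. We take the grid fine enough that $t_0\le B^{-2}$ and that $Vt_0$ and all $a_j:=Vh_j$ are below a small absolute constant.

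*The algorithm.* In our coordinates, `SMCDiff` draws the motif path $U_j=t_jx_{\mathcal M}+W_{t_j}$ and sets the motif part of each of its $K$ particles to $U_j$. It weights each particle by the density that (2) gives to $U_{j+1}$. It then resamples by any unbiased scheme and advances the scaffold parts by (2).

For a particle $z_j$, put $S_{i,j}=(z_j-t_j\bar x)\cdot v_i$, and call $(\operatorname{sign}S_{i,j})_i$ its *label*. Let $j_*$ be the first index with $t_{j_*}\ge1/(100m)$. Then $t_{j_*}\le 1/(50m)$.

*No particle has the right label at step $j_*$.* Replacing $x_{\mathcal M}$ by $\bar x_{\mathcal M}$ changes the law of $U_{0:j_*}$ by $mt_{j_*}/6\le1/300$ in KL, and so by less than $0.05$ in TV. After the replacement the particles are independent of $s$. Thus some particle has label $s$ at step $j_*$ with probability at most $K2^{-m}+0.05$.

*Labels freeze in the unconditional chain.* Under (2), each coordinate obeys

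$$
S_{j+1}=S_j+a_j\tanh S_j+\sqrt{a_j}\,g_j.
$$

The function $f=1/\cosh$ satisfies $f'\tanh+f''/2=-f/2$, $|f'''|\le Cf$ and $f(S+y)\le e^{|y|}f(S)$. Taylor's theorem gives

$$
\mathbb E[f(S_{j+1})\mid S_j]\le(1-a_j/2+Ca_j^{3/2})f(S_j)\le e^{-a_j/4}f(S_j).
$$

By the maximal inequality for supermartingales, $S$ visits $[-1,1]$ from step $j_*$ onward with probability at most $Ce^{-Vt_{j_*}/4}$. From $|S_j|>1$, it changes sign in one step with probability at most $e^{-S_j^2/2a_j}\le4a_jf(S_j)$. Summing over $j\ge j_*$ and over $i$, the label changes after $j_*$ with probability at most $p:=Cm\,e^{-V/(400m)}$.

*Labels freeze in the particle filter.* Let $P_s$ be the law of the whole algorithm given $s$. Define $\tilde P$ in the same way, except that $U_0\sim\mathcal N(0,t_0I)$ and each $U_{j+1}$ is drawn from the uniform mixture of the particles' predictions.

The mixture density cancels the denominator of the normalized weights. By induction, under $\tilde P$ the ancestral line of a uniformly chosen particle follows the unconditional chain (2).

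By (4), every prediction of $x_{\mathcal M}$ has squared error at most $4m/3$. The chain rule and convexity of KL give $\mathrm{KL}[P_s\|\tilde P]\le1+m/\sigma^2$. By data processing, under $P_s$ the output's ancestral line changes label after $j_*$ with probability at most

$$
\frac{2+m/\sigma^2}{\log(1/p)}\le0.05
$$

when $C_1$ is large.

*Conclusion.* Test whether the output scaffold $\hat x$ satisfies $s_i(\hat x-\bar x)\cdot v_i\ge M/6$ for all $i$, with the product restricted to scaffold coordinates. Under the $\sigma$-smoothed true conditional, each statistic is $\mathcal N(M/3,\sigma^2M/3)$. The test then passes with probability at least $0.95$.

In the algorithm, the motif contributes $\mathcal N(s_i/3,\sigma^2/3)$ to $\sigma^2S_{i,T}$. With probability at least $0.95$, all these contributions are below $M/6$ in absolute value. On that event, passing the test forces the final label to be $s$. So the algorithm passes with probability at most $K2^{-m}+0.15\le0.4$. ∎

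### B.2 Verification of `ShiftDiff`

**Proof of Theorem 3.2.**

(a) Let $x\sim\pi$. The posterior of $x$ given $(Z_s)_{s\le t}$ is proportional to $e^{Z_t\cdot x-t|x|^2/2}\pi(dx)$, so $Z$ is Markov. Given $Z_{t-h}=z$, the increment $\Delta=Z_t-z$ has density proportional to

$$
\exp\big(-|\Delta|^2/2h+f(\Delta)\big),\qquad f(\Delta)=\psi_t(z+\theta+\Delta).
$$

The Hessian of $f$ is a covariance matrix of backbones, so $0\preceq\nabla^2f\preceq B^2I$. Also $\nabla f(0)=a$.

The proposal density is proportional to $\exp(-|\Delta|^2/2h+a\cdot\Delta+B^2|\Delta|^2/2)$. The ratio of target to proposal is therefore proportional to $e^{-E(\Delta)}$, where

$$
E(\Delta)=\int_0^1\Big[sB^2|\Delta|^2-\Delta\cdot\big(\nabla f(s\Delta)-a\big)\Big]ds .
$$

The integrand lies in $[0,sB^2|\Delta|^2]$. The Poisson process has no point under its graph with probability exactly $e^{-E(\Delta)}$. Each step of Algorithm 1 is thus an exact transition of $Z$, and the output is distributed as $\sigma^2Z_{\sigma^{-2}}\sim\pi^\sigma$.

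For the cost, $hB^2\le1/(4d)$ gives $vB^2\le1/(3d)$. Hence

$$
B^2\,\mathbb E|\Delta|^2\le v^2B^4+vB^2d\le\tfrac12 .
$$

A proposal makes at most $1/2$ call on average, and it is accepted with probability at least $1-\mathbb E\,E(\Delta)\ge3/4$. By Wald's identity, a step makes at most $1+2/3$ calls on average. There are $\lceil12N^4/\sigma^2\rceil$ steps.

(b) By (3), the error sum in Lemma 2.1 vanishes for $p=\pi$.

(c) Let $\lambda$ be the law of $Dx$. For a continuous function $f$ on backbones, put $F(b)=\mathbb E[f(x)\mid Dx=b]$. By the Lebesgue–Besicovitch theorem, $\lambda$-almost every $u$ lies in the support of $\lambda$ and has the following property: the $\lambda$-averages of $F$ over the balls $\mathcal B(u,s)$ tend to $F(u)$ as $s\to0$. We may require this for a countable dense set of $f$ at once.

The identity

$$
e^{-|b-u|^2/2\tau^2}=\int_0^\infty \mathbf 1\{|b-u|\le s\}\,\frac{s}{\tau^2}e^{-s^2/2\tau^2}ds
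$$

shows that $\pi(f)$ is a weighted mean of these ball averages. Radii above $s_0$ have weight at most $e^{-s_0^2/2\tau^2}$. The total weight is at least $\lambda(\mathcal B(u,s_0/2))\,e^{-s_0^2/8\tau^2}$. Hence $\pi(f)\to F(u)$, and $\pi\to q(\cdot\mid Dx=u)$ weakly. The Gaussian-smoothed densities converge pointwise, and Scheffé's lemma gives convergence in TV. ∎

**Proof of Corollary 3.3.** The marginal likelihood of a length and placement is $e^{\psi_0(\theta)}$, times a constant common to all choices. For $t=\delta/B^2$, both $\psi_t(\theta)-\psi_0(\theta)$ and $\psi_t(0)$ lie in $[-\delta/2,0]$. Moreover,

$$
\psi_t(\theta)-\psi_t(0)=\int_0^1\theta\cdot\mu_t(s\theta)\,ds.
$$

The integrand is nondecreasing and bounded by $N/\tau^2$ in absolute value. A Riemann sum with $\lceil2N/(\tau^2\delta)\rceil$ nodes therefore has error at most $\delta$. This gives each of the at most $N^2$ log-likelihoods to within $2\delta$. ∎

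**Proof of Proposition 3.4.** Condition on the segment and on $u$. By Bayes' rule $x\sim\pi$, and $\tilde z_j-\theta$ is distributed as $Z_{t_j}$ under $\pi$. By (3), the conditional mean of $x$ given the segment, $u$ and $\tilde z_j$ is $\mu_{t_j}(\tilde z_j)$. This depends on $\tilde z_j$ alone, so

$$
\mathcal L(m)-\mathcal L(\mu)=\sum_jh_j\,\mathbb E|m_j(\tilde z_j)-\mu_{t_j}(\tilde z_j)|^2 .
$$

The right side is the error sum of Lemma 2.1, averaged over the segment and $u$. Each segment has probability at least $N^{-2}$. So for each segment, the error sum averages at most $2\delta^2$ over $u$. Pinsker's and Jensen's inequalities finish the proof. ∎

## C `SumDiff` details and the lower bound

### C.1 Verification of `SumDiff`

We use an approximation lemma, proved in Appendix D.

**Lemma C.1.** *Let $\rho\ge1$, $\gamma\in(0,1)$ and $\ell=1+\log(\rho/\gamma)$. One can compute in polynomial time a polynomial $P$ of degree $J\le C(\rho\sqrt\ell+\ell)$ such that $|P(e^y)-e^{-\rho^2y^2/2}|\le\gamma$ on $[-1,1]$. The absolute values of its coefficients sum to at most $C^J$.*

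**Proof of Theorem 4.1.**

*Expanding $G$.* Put $\zeta=\delta^2\sigma^2e^{-\Lambda}/(8B^2)$ and $y(x)=(Hx-w)/R\in[-1,1]^r$. Apply Lemma C.1 with $\gamma=\zeta/(2r)$, so that $J\le C(\rho\sqrt L+L)$. Define

$$
\tilde G(x)=\prod_{i=1}^rP(e^{y_i(x)})=\sum_{n\in\{0,\dots,J\}^r}c_n\,e^{n\cdot y(x)} .
$$

Then $|\tilde G-G|\le(1+\gamma)^r-1\le\zeta$ on the support of $q$, and $\sum_n|c_n|\le C^{rJ}$.

*Evaluating the terms.* Fix $(t,z)$, and let $\nu(dx)\propto e^{(z+\theta)\cdot x-t|x|^2/2}q(dx)$. Then $\mu_t^\pi(z)=\nu(xG)/\nu(G)$. With $\xi_n=H^\top n/R$, we have

$$
\nu(xe^{n\cdot y})=\nu(e^{n\cdot y})\,\mu_t(z+\theta+\xi_n),\qquad \log\nu(e^{n\cdot y})=\int_0^1\varphi(s)\,ds,
$$

where

$$
\varphi(s)=\frac{\nu\big((n\cdot y)\,e^{s\,n\cdot y}\big)}{\nu(e^{s\,n\cdot y})}=\frac{n\cdot\big(H\mu_t(z+\theta+s\xi_n)-w\big)}{R}.
$$

So one call evaluates $\varphi$ at a real point.

Let $Q=rJ$, so that $|n\cdot y|\le Q$. For complex $s$ with $|\operatorname{Im}s|\le1/Q$, the real part of $\nu(e^{s\,n\cdot y})$ is at least $\cos(1)\,\nu(e^{\operatorname{Re}(s)\,n\cdot y})$. Hence $\varphi$ is analytic and bounded by $2Q$ on this strip. Cauchy's estimate gives $|\varphi^{(p)}|/p!\le2Q^{p+1}$ on the real line.

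Cut $[0,1]$ into $2Q$ equal pieces, and interpolate $\varphi$ at $p$ equispaced nodes on each. The interpolation error is at most $2Q\,2^{-p}$, and errors in the node values are amplified by at most $2^p$. Integrating the interpolants approximates $\log\nu(e^{n\cdot y})$.

We have $\sum_n|c_n|\,\nu(e^{n\cdot y})\le(Ce)^{Q}$. It therefore suffices to take $p=O(Q+L)$, with calls accurate to $O(p)$ bits, to obtain $\hat A$ and $\hat b$ with

$$
|\hat A-\nu(G)|\le2\zeta,\qquad|\hat b-\nu(xG)|\le2B\zeta .
$$

This uses at most $(J+1)^r(2Qp+1)$ calls.

*The error of the estimate.* Let $m(z)$ be the projection of $\hat b/\hat A$ onto the ball of radius $B$, or $0$ if $\hat A\le0$. We claim that

$$
|m(z)-\mu^\pi_t(z)|\le\min\{2B,\ 8B\zeta/\nu(G)\}.
$$

The bound $2B$ always holds, and it implies the other when $\nu(G)<4\zeta$. When $\nu(G)\ge4\zeta$, we have $\hat A\ge\nu(G)/2$ and $|\hat b-\hat A\mu_t^\pi|\le4B\zeta$, which gives the claim. Thus $|m-\mu_t^\pi|^2\le16B^2\zeta/\nu(G)$.

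The law of $Z_t$ under $\pi$ has density $\nu(G)/q_\theta(G)$ with respect to its law under $q_\theta$. Therefore $\mathbb E_\pi[1/\nu(G)]=1/q_\theta(G)\le e^\Lambda$. Since $\sum_jh_j\le\sigma^{-2}$, the error sum in Lemma 2.1 is at most

$$
16B^2\zeta e^\Lambda/\sigma^2=2\delta^2 .
$$

So (2) has TV error at most $\delta$. Multiplying the cost of one estimate by the number of steps gives the stated bound. Since $\mu^\pi_t$ is $B^2$-Lipschitz, rounding its input to polynomially many bits adds a negligible term, which we absorb by halving $\delta$. ∎

### C.2 The lower bound

We use the following theorem of Abboud et al. (2019). Under SETH, for every $\eta>0$ there is $\beta>0$ such that Subset Sum with $n$ items and target $Y$ cannot be solved in time $O(Y^{1-\eta}2^{\beta n})$. Their reduction also applies to randomized algorithms under randomized SETH.

**Proof of Theorem 4.2.** Suppose such a sampler exists. We may assume $\eta<1$.

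*From Subset Sum to $r$ equations.* Take items in $\{1,\dots,Y\}$, and put $\Gamma=\lceil(Y+1)^{1/r}\rceil$. Let column $i$ of $A\in\{0,\dots,\Gamma-1\}^{r\times n}$ hold the base-$\Gamma$ digits of item $i$. Let $Y_l$ be the digits of $Y$. A subset with indicator $\chi$ sums to $Y$ exactly when

$$
(A\chi)_l=Y_l+\Gamma c_{l+1}-c_l\qquad(0\le l<r)
$$

for some carries $c_l\in\{0,\dots,n\}$ with $c_0=c_r=0$. Substitute $s=2\chi-1$. It then suffices to solve $(n+1)^{r-1}$ integer systems $As=b$ over $s\in\{\pm1\}^n$.

*One block of chain.* Group the rows of $A$ into $3\times n$ matrices $A_2,\dots,A_k$, and set $A_1=A_{k+1}=0$. For $p\in\{1,2,3\}$ and $\varsigma=\pm1$, let $e(p,\varsigma)$ be the vector $(1,1,1)$ with coordinate $p$ replaced by $\varsigma$.

A block with sign vector $s$ has legs $a=1,\dots,k$. Leg $a$ begins with two bonds $(1,1,1)$. Then, for each entry $\alpha=(A_{a+1}-A_a)_{p,i}$, it has $|\alpha|$ bonds equal to $e(p,\operatorname{sign}(\alpha)s_i)$.

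Relative to the start of the block, leg $a$ starts at a constant plus $A_as$. The end of the block does not depend on $s$. Residue $j$ lies at a constant plus $\sum_is_i\beta_{ij}$, with fixed vectors $\beta_{ij}\in\mathbb Z^3$ that vanish at both ends of the block.

*Making the denoiser explicit.* Take a Sylvester–Hadamard matrix of order $M\in(n,2n]$, and let $(h_{li})$ be $n$ of its non-constant columns. These are orthogonal, sum to zero, and have first entry $1$. Concatenate $M$ blocks, giving block $l$ the sign vector $(h_{li}s_i)_i$.

The chain is $\bar x+\sum_is_iv_i$ with $v_i=(h_{li}\beta_{ij})_{l,j}$. The $v_i$ are pairwise orthogonal and have zero mean over residues. Center $\bar x$ and divide everything by $\sqrt3$. Each $x(s)$ is now a backbone with $N=O(kn^2\Gamma)$ residues, and the uniform prior on $s$ has denoiser (4).

Every bond increases the sum of the three coordinates. The residues are therefore distinct points of a body-centered cubic lattice, so no two are closer than one bond length.

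*The motif.* Take the first residues of the $k$ legs of the first block. Then $Hx(s)=w_0+As/\sqrt3$ for a known $w_0$. Set $w=w_0+b/\sqrt3$, $\varepsilon=\sigma=1/(10n)$, $\Lambda=n$ and $R=2N$.

Suppose $As=b$ has a solution. Solutions have $G=1$, so $\Lambda$ and $R$ are valid. Every other $s$ has $G\le e^{-1/(6\varepsilon^2)}$. Hence $\pi$ gives non-solutions mass at most $2^ne^{-16n^2}<0.01$.

No column of $A$ vanishes, so each $s_i$ can be read from the sign of a bond coordinate of size $1/\sqrt3$. Noise of level $\sigma$ changes one of these $n$ signs with probability at most $ne^{-1/(12\sigma^2)}<0.01$. A sample with TV error $1/4$ thus yields a solution with probability above $2/3$.

*Running time.* Run the sampler on every system, stop it at its time bound, and check each decoded $s$. By (4), a denoiser call can be simulated in time $\mathrm{poly}(n)$ times quasi-linear in the length of the query and its answer. The total time is

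$$
\mathrm{poly}(n,\log Y)\,\Gamma^{r-\eta}=\mathrm{poly}(n,\log Y)\,Y^{1-\eta/r}.
$$

This contradicts the theorem of Abboud et al. ∎

**Invariant priors.** Prepend the three bonds $e(p,-1)/\sqrt3$, and let them form the first segment. Apply a Haar-random $O\in O(3)$ to the chain. Keep the unrotated targets, and take $1/\varepsilon=C(n+\log N)$ and $\tau=\varepsilon/N^2$.

The three bonds form a matrix with singular values $(1,2,2)/\sqrt3$. So $|Dx-u|$ lies between $\|O-I\|_F/\sqrt3$ and $2\|O-I\|_F/\sqrt3$. There are two cases to compare.

- If $s$ is a solution and $\|O-I\|_F\le\tau$, the likelihood in (1) is at least $e^{-2}$. This event has prior probability at least $2^{-n}\tau^3/C$.
- If $\|O-I\|_F\ge1/(4N)$, or if $s$ is not a solution, the likelihood is at most $e^{-0.01/\varepsilon^2}$.

Thus $\Lambda=O(n+\log N)$ is valid, and the same decoding works.

The denoiser is now a ratio of integrals over $O(3)$. In Euler angles, the integrands have closed forms and are entire, of size $e^{O(B|z|+\log N)}$ on a unit strip. The denominator is at least $e^{-B|z|-tB^2}$. Gaussian quadrature therefore computes $b$ bits in time $\mathrm{poly}(N,|z|,t,b)$.

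Consider algorithms whose queries satisfy $|z|,t,b\le N^{c_0}(\Lambda/\varepsilon\sigma)^c$. For these, the lower bound holds on invariant priors with exponent $3(k-1)-O(1+c_0)$. On these instances `SumDiff` meets this condition, except with negligible probability, for an absolute constant $c_0$.

## D Proofs of the lemmas

**Proof of Lemma 2.1.** Use a geometric grid $t_{j+1}=(1+\kappa)t_j$ with the fewest steps such that $\kappa\le\delta^2/(d(1+\ell))$. Let $M(t)=\mathbb E|x-\mu^p_t(Z_t)|^2$. It is nonincreasing, and comparison with the estimate $Z_t/t$ gives $M(t)\le d/t$.

In its own filtration, $Z$ solves $dZ_t=\mu^p_t(Z_t)\,dt+d\tilde W_t$ for a Brownian motion $\tilde W$, and $\mu^p_t(Z_t)$ is a martingale. So for $t\in[t_j,t_{j+1}]$,

$$
\mathbb E|\mu^p_t(Z_t)-m_j(Z_{t_j})|^2=M(t_j)-M(t)+\mathbb E|\mu^p_{t_j}(Z_{t_j})-m_j(Z_{t_j})|^2 .
$$

The initialization contributes at most $t_0B^2/2=\delta^2/2$ to the KL divergence. By Girsanov's theorem, the rest is at most half the error sum plus

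$$
\frac\kappa2\sum_jt_j\big(M(t_j)-M(t_{j+1})\big)\le\frac\kappa2\Big(d+\sum_{j\ge1}\frac{d\,(t_j-t_{j-1})}{t_j}\Big)\le\frac{\kappa d(1+\ell)}2\le\frac{\delta^2}2 .
$$

The first inequality is summation by parts. Data processing and Pinsker's inequality give the two claims. ∎

**Proof of Lemma C.1.** Let $F(\xi)=\exp(-\rho^2(\log\xi)^2/2)$ and $\kappa=\min\{1/10,\sqrt\ell/\rho\}$. The Bernstein ellipse of $[1/e,e]$ with parameter $1+\kappa$ lies within $1.2\kappa$ of that interval. Inside it, $\operatorname{Re}\xi\ge0.24$ and $|\arg\xi|\le5\kappa$. So $F$ is analytic there, with $|F|\le e^{13\ell}$.

For a function analytic and bounded by $M$ in this ellipse, the Chebyshev interpolant of degree $J$ has error at most $4M(1+\kappa)^{-J}/\kappa$ (Trefethen, 2013, Theorem 8.2). Since $1/\kappa\le10\rho$, the choice $J=\lceil C\ell/\kappa\rceil$ makes this at most $\gamma/2$. The remaining $\gamma/2$ covers rounding.

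The interpolant $P$ is bounded by $2$ on the interval, so its Chebyshev coefficients are at most $4$ in absolute value. By the three-term recurrence, the monomial coefficients of each rescaled Chebyshev polynomial of degree at most $J$ have absolute sum at most $C^J$. The coefficient bound follows. ∎
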